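# The optimal noise tolerance of algorithms for block-acyclic graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed graph is block-acyclic if its nodes can be split into $k$ ranked blocks so that every edge points to a higher block. Suppose that an arbitrary fraction $\varepsilon$ of the edges violates this pattern. Linear programming finds a partition violating a fraction $k\varepsilon$ of the edges, which says nothing once $\varepsilon\ge 1/k$. We show that for $(\ln k)^2/k\le\varepsilon\le k^{-1/2}$ the best error attainable in polynomial time is
$$\Theta\!\left(\frac{\log(k\varepsilon)}{\log k}\right).$$
The upper bound comes from a complex semidefinite program and a new rounding procedure. It needs no assumption on degrees or connectivity, does not depend on the number of nodes, and uses at most $k$ blocks. The lower bound is a reduction from Unique Games and holds even if any number of blocks may be returned. In particular, almost error-free partitions can be found exactly when $\varepsilon\le k^{-1+o(1)}$.

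**Keywords:** directed graph, block-acyclic graph, hierarchy, semidefinite programming, hardness of approximation.

## 1 Introduction

Food webs, networks of Internet providers and precedence graphs are close to being hierarchies: their nodes fall into ranked groups, and most edges point upwards. Van Lierde, Chow and Delvenne [1] call such graphs *block-acyclic*. They detect the blocks by closing the hierarchy into a cycle and clustering complex eigenvectors of the transition matrix. Their aim is a method that withstands perturbing edges without assuming any regularity inside the blocks. They prove a first-order perturbation bound for cyclic patterns and support the acyclic case by experiments. This leaves open how much perturbation an efficient method can withstand at all.

We measure quality by the criterion of [1, Section 7]. Let $G=(V,E,W)$ have $n$ nodes and nonnegative edge weights summing to $1$. Loops are allowed. For $\tau:V\to\mathbb R$, put
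$$\operatorname{err}(\tau)=\sum_{(u,v)\in E:\ \tau(u)\ge\tau(v)}W_{uv}.$$
This is $1-C_A$ in the notation of [1]. Let $\operatorname{err}_k(G)$ be the minimum over $\tau:V\to\{1,\dots,k\}$, and let $\operatorname{err}_\infty(G)$ be the minimum over all $\tau$. Throughout, $k$ exceeds a sufficiently large absolute constant, and
$$\frac{(\ln k)^2}{k}\le\varepsilon\le k^{-1/2},\qquad K=k\varepsilon,\qquad \delta=\frac{\ln K}{\ln k}.\tag{1}$$

We prove two matching results for graphs with $\operatorname{err}_k(G)\le\varepsilon$.

- A polynomial-time algorithm finds $k$ blocks with error $O(\delta)$ (Theorem 2).
- It is Unique-Games-hard to find any ranking with error below $\delta/10$ (Theorem 4).

For example, if $\varepsilon=(\ln k)^{100}/k$, the error tends to zero as $k$ grows. To our knowledge, no earlier guarantee independent of $n$ keeps the error bounded below $1/2$ at this noise level.

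Both results rest on a link between acyclic and cyclic structure. The algorithm represents a hierarchy by rotations in a complex space. The lower bound uses a nearly acyclic Markov chain whose eigenvalues lie in the convex hull of the cycle eigenvalues of a short block-cycle.

Section 2 reviews related work. Section 3 presents the algorithm, Section 4 the Markov chain, and Section 5 the lower bound. Proofs are in the appendix.

## 2 Related work

### 2.1 Algorithms

The constraints of a block-cycle, $\tau(v)=\tau(u)+1 \bmod k$, form a unique game. The algorithm of Charikar, Makarychev and Makarychev [2] therefore gives error $O(\sqrt{\varepsilon\log k})$ for cyclic patterns. Vadhan and Zhang [3] study spectral methods for nearly periodic components.

Maximizing $1-\operatorname{err}(\tau)$ over $k$ blocks is the problem Max-$k$-Ordering, for which Kenkre, Pandit, Purohit and Saket [4] give a 2-approximation. For minimizing the error on acyclic inputs they give a $k$-approximation, improved to $0.549(k+1)$ by Kalantarzadeh, Klein and Reis [5]. On general inputs one can minimize the *agony* $\sum W_{uv}(1+\varphi_u-\varphi_v)_+$ [6] over $\varphi\in[1,k]^V$ and round after a random shift. This gives error $k\varepsilon$.

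If the number of blocks is unrestricted, error $O(\varepsilon\log n\log\log n)$ is attainable [7], as is an advantage of order $1/\log n$ over a random ranking [8]. Both bounds deteriorate with $n$. For fixed $k$, Raghavendra's generic algorithm [9] is optimal under the Unique Games Conjecture, but his theorem does not say what error it attains.

### 2.2 Lower bounds

Guruswami, Manokaran and Raghavendra [10] show that error close to $1/2$ is unavoidable when $\varepsilon$ is fixed and $k\to\infty$. Svensson [11] and Kenkre et al. [4] show that the worst-case approximation ratio is of order $k$. These results assume the Unique Games Conjecture [12] and do not locate the transition in $\varepsilon$. A proof of the conjecture was recently announced [13]. We state our lower bound as a reduction, so its proof does not depend on that work.

### 2.3 Tools taken from earlier work

Our feasible solution is a complex form of Schoenberg's embedding of $|x-y|^\beta$ [14]. The rounding builds on correlated sampling [15], and its last step is Valiant's depth reduction [16]. The Markov chain uses the discrete stable laws of Steutel and van Harn [17]. The reduction follows the scheme of [18], with the bucketing of rankings from [10].

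## 3 Lifting algorithm for block-acyclic graphs

The agony relaxation loses a factor $k$ because a perturbing edge may descend $k$ levels and is charged for all of them. We would like a difference of $\ell$ levels to count as $\ell^\beta$, with $\beta$ slightly below $1$. Differences of real heights cannot do this, because they add up along paths. We therefore add a complex term.

**Definition 1 (Lifting).** A *lifting* assigns to each node $v$ real numbers $t_v,\varphi_v$ and a vector $z_v\in\mathbb C^n$. The *rise*, *spread* and *excess* of a pair $e=(u,v)$ are
$$r_e=t_v-t_u+\operatorname{Im}\langle z_v,z_u\rangle,\qquad s_e=\|z_v-z_u\|^2,\qquad \xi_e=(r_e-\varphi_v+\varphi_u)_+,$$
where $\langle a,b\rangle=\sum_i a_i\overline{b_i}$.

We look for a lifting such that
$$\sum_eW_e\Big(2-r_e+\frac{s_e}{32\delta}\Big)_+\le\delta,\qquad \sum_eW_e\,\xi_e\le5K,\qquad 0\le\varphi_v\le4k.\tag{2}$$
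This is a semidefinite program in $t$, $\varphi$ and the Gram matrix of the $z_v$.

Rises are not differences of heights, but locally they nearly are. For a centre $c\in\mathbb C^n$, define
$$h_c(v)=t_v+\operatorname{Im}\langle z_v,c\rangle .$$
Then
$$h_c(v)-h_c(u)=r_e+\operatorname{Im}\langle z_v-z_u,\ c-z_v\rangle.\tag{3}$$
The rounding glues these local heights together, from coarse scales to fine ones.

**Definition 2 (Rounding by lowest offers).** Fix $J\ge1$ and start from $H_0=\varphi$. In round $j=1,\dots,J$, let $T_j=2^{J-j}$ and
$$p_v(c)=(2\pi T_j)^{-n}\exp\big(-\|c-z_v\|^2/(2T_j)\big).$$
Draw a fresh Poisson process of points $(c,y,w)\in\mathbb C^n\times\mathbb R\times(0,\infty)$ with Lebesgue intensity, shared by all nodes. A point *offers* node $v$ the height $y+h_c(v)$. It is *admissible* for $v$ if
$$w\le\frac{p_v(c)}{T_j}\exp\Big(\frac{y+h_c(v)-2H_{j-1}(v)}{T_j}\Big).\tag{4}$$
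The new height $H_j(v)$ is the lowest offer among the points admissible for $v$.

**Theorem 1 (Rounding).** For every lifting and every pair $e=(u,v)$ with $r_e\ge1$,
$$\Pr\big[H_J(v)-H_J(u)<\tfrac12\big]\le144\,\frac{s_e}{r_e}+\frac{2\xi_e}{T_1}.$$

The first term depends neither on the dimension nor on the number of rounds. It is linear in $s_e/r_e$, although hyperplane rounding separates two vectors with probability proportional to their distance, the square root of the spread. The gain comes from the one-sided rule (4): the point selected by the upper end of an edge is almost always admissible for the lower end.

**Algorithm 1: Block-Acyclic Lifting**

> **Input:** a weighted directed graph $G$.
>
> **Parameters:** $k$ and $\varepsilon$ as in (1).
>
> *Step 1:* Find a lifting satisfying (2).
>
> *Step 2:* Let $J$ be the least integer with $2^{J-1}\ge K^2$. Compute $H_J$.
>
> *Step 3:* Let $\sigma(v)=\lfloor2H_J(v)\rfloor+2^{J+1}k$, clipped to $[0,12\cdot2^Jk]$. Write it with $\lfloor\log_2k\rfloor+J+5$ binary digits.
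>
> *Step 4:* Assign each edge with $\sigma(u)<\sigma(v)$ to the most significant position where the two labels differ. Delete from all labels the $J+5$ positions that receive the least weight.
>
> **Output:** the remaining labels, increased by $1$.

When $\delta>1/4$ the guarantee below is trivial, and we return any partition.

**Theorem 2 (Upper bound).** If $\operatorname{err}_k(G)\le\varepsilon$, Algorithm 1 returns $\tilde\tau:V\to\{1,\dots,k\}$ with
$$\mathbb E\operatorname{err}(\tilde\tau)\le5000\,\frac{\ln(k\varepsilon)}{\ln k}.$$
Its expected running time is polynomial in the size of $G$ and in $\log k$.

We have not optimized the constant. The guarantee concerns edges, since without further assumptions the graph need not determine the original blocks.

## 4 Spectral properties of a nearly acyclic Markov chain

Let
$$m=\lceil6/\delta\rceil\le7/\delta,\qquad \zeta=e^{2\pi i/m}.$$
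Let $S$ be a nonnegative integer random variable with generating function
$$\mathbb E\,z^S=\exp\big(-2\ln k\cdot(1-z)^{1-2/m}\big).\tag{5}$$
This is a compound Poisson law, because the Taylor coefficients of $1-(1-z)^{1-2/m}$ are nonnegative and sum to $1$.

Consider the chain $x\mapsto x+S \bmod k$ on $\mathbb Z_k=\{0,\dots,k-1\}$. Let $\mu$ be the law of a step $(x,y)$ with $x$ uniform. The eigenvalues of the chain are $\lambda_l=\mathbb E\,e^{2\pi ilS/k}$.

**Theorem 3.** The chain has the following properties.

1. $\Pr_\mu[y\le x]\le\varepsilon/4$.
2. Every $\lambda_l$ lies in the convex hull of $1,\zeta,\dots,\zeta^{m-1}$, and $\rho:=\max_{l\ne0}|\lambda_l|<1$.

The powers of $\zeta$ are the cycle eigenvalues of a block-cycle with $m$ blocks [1, Theorem 1]. The chain moves upwards in all but a fraction $\varepsilon$ of its steps. Yet its second moments are also those of a Gaussian process that returns to its starting point after only $m$ steps.

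## 5 Hardness of detecting block-acyclic structure

A *unique game* is a bipartite graph on $\mathcal A\cup\mathcal B$, regular on $\mathcal A$, with a permutation $\pi_{ab}$ of $\{1,\dots,R\}$ on each edge. A labelling $L$ satisfies $ab$ if $\pi_{ab}(L(b))=L(a)$. The *value* is the largest fraction of edges that can be satisfied. The Unique Games Conjecture [12] states that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\gamma$ from value at most $\gamma$.

**Theorem 4 (Lower bound).** Fix $k$ and $\varepsilon$ as in (1). There is a $\gamma>0$ such that, for every fixed $R$, a polynomial-time reduction maps unique games to weighted directed graphs $G$ as follows.

1. If the value is at least $1-\gamma$, then $\operatorname{err}_k(G)\le\varepsilon$.
2. If the value is at most $\gamma$, then $\displaystyle\operatorname{err}_\infty(G)\ge\frac1{10}\,\frac{\ln(k\varepsilon)}{\ln k}$.

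The promise $\operatorname{err}_k(G)\le\varepsilon$ becomes weaker as $\varepsilon$ grows. Theorems 2 and 4 therefore give the following statement, with no restriction on the range of $\varepsilon$.

**Corollary.** Assume the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On graphs with $\operatorname{err}_k(G)\le\varepsilon_k$, randomized polynomial-time algorithms can guarantee an error tending to $0$ as $k\to\infty$ if and only if $\varepsilon_k\le k^{-1+o(1)}$.

For block-cycles, $\varepsilon_k=o(1/\log k)$ already suffices [2]. In the worst case, acyclic patterns are thus far more fragile than cyclic ones, and no efficient way of closing a hierarchy into a cycle can remove the difference.

## 6 Conclusion

We determined, up to an absolute constant, the best error for partitioning a perturbed block-acyclic graph throughout the range (1). This also identifies $k^{-1+o(1)}$ as the threshold for almost error-free partitions.

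The sharp constant remains to be found. Below $\varepsilon=(\ln k)^2/k$, our algorithm together with linear programming gives error $O(\min\{k\varepsilon,\log\log k/\log k\})$, which we do not claim to be optimal. It would also be useful to replace the semidefinite program by a few eigenvector computations, as in [1].

## Appendix

### A. Proof of Theorem 1

**The point selected by one node.** Fix a round $j$ and condition on the earlier rounds. For a node $v$, put
$$Y=\frac{y+h_c(v)-2H_{j-1}(v)}{T_j},$$
and let $U$ be $w$ divided by the right side of (4). In the coordinates $(c,Y,U)$, the points admissible for $v$ form a Poisson process with intensity
$$p_v(c)\,dc\cdot e^Y dY\cdot\mathbf 1_{(0,1]}(U)\,dU.$$
So a lowest offer exists almost surely. Its coordinates $c_j,Y_j,U_j$ are independent of each other and of the earlier rounds. The centre $c_j$ has density $p_v$, the variable $e^{Y_j}$ is exponential with mean $1$, and $U_j$ is uniform. Moreover,
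$$H_j(v)=2H_{j-1}(v)+T_jY_j.\tag{6}$$

**One round for a pair.** Write $r,s,\xi$ for $r_e,s_e,\xi_e$. We may assume $s\le r$, since otherwise the bound is trivial. With $c_j$ the centre selected by $v$, define
$$A_j+iB_j=\langle z_v-z_u,\ c_j-z_v\rangle,\qquad \Delta_j=H_j(v)-H_j(u).$$
The variables $A_j,B_j$ are independent centred normals of variance $sT_j$. They are also independent across rounds. By (3) and the formula for $p_v$,
$$h_{c_j}(v)-h_{c_j}(u)=r+B_j,\qquad \ln\frac{p_v(c_j)}{p_u(c_j)}=\frac{A_j+s/2}{T_j}.$$

Call round $j$ *successful* if the point selected by $v$ is admissible for $u$. In that case $H_j(u)$ is at most the offer of this point to $u$, so
$$\Delta_j\ge r+B_j.\tag{7}$$
Comparing (4) for $u$ and $v$ shows that the round is successful exactly when
$$U_j\le\exp\Big(-\frac{A_j+s/2+r+B_j-2\Delta_{j-1}}{T_j}\Big).$$
Given $c_j$ and the earlier rounds, it therefore fails with probability at most
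$$T_j^{-1}\big(A_j+B_j+\tfrac32r-2\Delta_{j-1}\big)_+.\tag{8}$$

**Summing over rounds.** For $j\ge2$, apply (7) to round $j-1$ and substitute in (8). The probability that round $j-1$ succeeds and round $j$ fails is at most
$$T_j^{-1}\,\mathbb E(X_j-r/2)_+,\qquad X_j=A_j+B_j-2B_{j-1}.$$
For $j=1$ we use $\Delta_0\ge r-\xi$. This gives the same bound with $X_1=A_1+B_1$ and an additional term $2\xi/T_1$.

Each $X_j$ is a centred normal of variance at most $\sigma_j^2:=10sT_j$. If $s=0$, the expectations vanish. Otherwise we use $(x-r/2)_+\le\min\{x_+,4x_+^3/r^2\}$. With $a_j=\sigma_j/r$, it gives
$$T_j^{-1}\,\mathbb E(X_j-r/2)_+\le\frac{10s}{\sigma_j^2}\min\Big\{\sigma_j,\frac{4\sigma_j^3}{r^2}\Big\}=\frac{10s}{r}\min\{a_j^{-1},4a_j\}.$$
The $a_j$ form a geometric sequence of ratio $2^{-1/2}$. Splitting it at $1/2$, we get
$$\sum_j\min\{a_j^{-1},4a_j\}\le\frac{4}{1-2^{-1/2}}<14.$$
Hence all rounds succeed, except with probability at most $140s/r+2\xi/T_1$.

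If they all succeed, then $\Delta_J\ge r+B_J$. Since $T_J=1$ and $r\ge1$, Chebyshev's inequality gives $\Pr[B_J<-r/2]\le4s/r^2\le4s/r$. Outside these events, $\Delta_J\ge r/2\ge1/2$. ∎

### B. Proof of Theorem 2

Assume $\delta\le1/4$. By (1), $K\ge(\ln k)^2$ and $\delta\ge1/\ln k$.

**The program is feasible.** Let $\beta=1-2\delta$ and $\theta=\pi\beta/2$. Let $\nu$ be the measure $\frac{\beta}{\Gamma(1-\beta)}\omega^{-1-\beta}d\omega$ on $(0,\infty)$. The standard integral for fractional powers gives, for real $a$,
$$\psi(a):=\int(1-e^{ia\omega})\,d\nu(\omega)=|a|^\beta e^{-i\theta\operatorname{sgn}a}.$$
Take $\tau:V\to\{1,\dots,k\}$ with $\operatorname{err}(\tau)\le\varepsilon$, and set
$$z_v(\omega)=2\big(e^{i\tau(v)\omega}-1\big)\in L^2(\nu),\qquad t_v=4\tau(v)^\beta\sin\theta,\qquad\varphi_v=4\tau(v).$$
The span of the $z_v$ embeds isometrically in $\mathbb C^n$. For an edge with $\ell=\tau(v)-\tau(u)$,
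$$\langle z_v,z_u\rangle=4\big(\psi(\tau(v))+\psi(-\tau(u))-\psi(\ell)\big).$$
It follows that
$$r_e=4\cos(\pi\delta)\operatorname{sgn}(\ell)\,|\ell|^\beta,\qquad s_e=8\sin(\pi\delta)\,|\ell|^\beta.$$

If $\ell\ge1$, then $r_e-s_e/(32\delta)\ge(2\sqrt2-\pi/4)\ell^\beta\ge2$ and $r_e\le4\ell$. Such an edge contributes nothing to either sum in (2).

The edges with $\ell\le0$ have total weight at most $\varepsilon$. They contribute at most $7\varepsilon k^\beta=7/K\le\delta/2$ to the first sum, and at most $4\varepsilon k=4K$ to the second. So (2) is feasible.

**Step 2.** Take any solution of (2). Call an edge *good* if $2-r_e+s_e/(32\delta)\le1$. The other edges have total weight at most $\delta$. A good edge has $r_e\ge1$ and $s_e\le32\delta r_e$. By Theorem 1 and $T_1\ge K^2$, the expected weight of edges with $H_J(v)-H_J(u)<1/2$ is at most
$$\delta+144\cdot32\,\delta+10/K\le4610\,\delta.$$

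**Step 3.** By (6), $H_J(v)=2^J\varphi_v+\sum_j4^{J-j}Y_j$, where $\mathbb E|Y_j|\le2$. Thus $\mathbb E|H_J(v)-2^J\varphi_v|\le4^J$. Clipping affects $v$ only if this deviation exceeds $2^Jk$. That has probability at most
$$2^J/k\le4K^2/k\le4/\sqrt k.$$
If neither end of an edge is clipped and $H_J(v)-H_J(u)\ge1/2$, then $\sigma(u)<\sigma(v)$. This step therefore loses expected weight at most $8/\sqrt k\le\delta$.

**Step 4.** An edge assigned to a retained position still points upwards, because its labels agree in all higher positions. The weight lost is at most
$$\frac{J+5}{\lfloor\log_2k\rfloor+J+5}\le\frac{2\log_2K+7}{\log_2k}\le3\delta.$$
The final labels have $\lfloor\log_2k\rfloor$ digits, so there are at most $k$ of them.

**Running time.** The solution above satisfies both summed constraints with slack. Its entries $t_v$ and its Gram entries are bounded by $8k$, and this bound can be added to the program. Step 1 therefore takes polynomial time. As usual, we suppress the arbitrarily small errors of finite-precision arithmetic.

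For Step 2, put $N=\ln(nJk)$. The region of points admissible for $v$ with $e^Y\le N$ has measure $N$. To generate the Poisson process on the union of these $n$ regions, sample each region in its coordinates $(c,Y,U)$ and discard points lying in an earlier region. This takes $nN$ samples per round in expectation.

If the region of $v$ contains a point, it contains the lowest admissible offer to $v$. Some region in some round is empty with probability at most $nJe^{-N}=1/k\le\delta$, and in that case we return any partition. The total expected error is below $5000\,\delta$. ∎

### C. Proof of Theorem 3

We have $y>x$ unless $S=0$ or $x+S\ge k$. The first event has probability $k^{-2}$. Given $S$, the second has probability
$$\min\{S/k,1\}\le2\big(1-(1-1/k)^S\big).$$
Evaluate (5) at $z=1-1/k$, and use $k^{2/m}\le K^{1/3}$ and $\ln k\le K^{1/2}$. This gives
$$\Pr[y\le x]\le k^{-2}+\frac{4k^{2/m}\ln k}{k}\le\frac{5K^{5/6}}{k}\le\frac\varepsilon4.$$

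For $l\ne0$, the number $1-e^{2\pi il/k}$ has positive real part. By (5), $\lambda_l=e^{-w}$ with $w\ne0$ and $|\arg w|\le\pi/2-\pi/m$. In particular, $|\lambda_l|<1$.

The numbers $1-\zeta$ and $1-\bar\zeta$ lie on the two boundary rays of this sector. So $w=a(1-\zeta)+a'(1-\bar\zeta)$ with $a,a'\ge0$. For independent Poisson variables $N,N'$ with means $a,a'$, we obtain $\lambda_l=\mathbb E\,\zeta^{N-N'}$. ∎

### D. Proof of Theorem 4

#### D.1 Notation and cited results

Let $1,\chi_1,\dots,\chi_{k-1}$ be a real orthonormal basis of functions on $\mathbb Z_k$ with the uniform measure. Every function $f$ on $\mathbb Z_k^R$ is a multilinear polynomial in the variables $\chi_\alpha(x_p)$, with at most one factor for each coordinate $p$.

Write $f^{=d}$ for its part of degree $d$. Let $\operatorname{Inf}_p^{\le D}f$ be the sum of the squared coefficients of the monomials that involve $p$ and have degree at most $D$. Then
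$$\sum_p\operatorname{Inf}_p^{\le D}f\le D\|f\|_2^2,$$
and $(\operatorname{Inf}_p^{\le D}f)^{1/2}$ is a seminorm bounded by $\|f\|_2$. For $g\in\mathbb R^{(k-1)R}$, the value $f(g)$ is obtained by substituting $g_{p,\alpha}$ for $\chi_\alpha(x_p)$. Let $\Sigma_q\subset\mathbb R^q$ be the probability simplex.

We use two published results.

**Hypercontractivity [19].** Let $g,g'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $\rho$. Then
$$|\mathbb E f(g)f'(g')|\le\|f\|_{1+\rho}\|f'\|_{1+\rho}.\tag{9}$$

**Invariance principle [20; 21, Section 3].** For all $k,q,D$ and $\kappa>0$ there is an $\eta>0$, independent of $R$, with the following property. Let $Q:\mathbb Z_k^R\to\mathbb R^q$ have degree at most $D$. Suppose each component has variance at most $1$ and all influences at most $\eta$. Then for every 1-Lipschitz $\Psi:\mathbb R^q\to\mathbb R$, uniform $x$ and standard Gaussian $g$,
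$$|\mathbb E\Psi(Q(x))-\mathbb E\Psi(Q(g))|\le\kappa.$$

With $\rho$ from Theorem 3, fix $q$ so large that $(3/q)^{(1-\rho)/(1+\rho)}\le1/10$.

#### D.2 Functions without influential coordinates

**Lemma.** There are $D$ and $\eta>0$, independent of $R$, with the following property. If $F:\mathbb Z_k^R\to\Sigma_q$ satisfies $\mathbb EF_i\le2/q$ and $\operatorname{Inf}_p^{\le D}F_i\le\eta$ for all $i,p$, then
$$\sum_{i>j}\ \mathbb E_{(x,y)\sim\mu^{\otimes R}}\,F_i(x)F_j(y)\ge\frac{0.8}{m}.$$

*Proof.* **A closed Gaussian cycle.** By Theorem 3, write $\lambda_l=\sum_{b=0}^{m-1}w_{l,b}\zeta^b$ as a convex combination. Let $\Gamma_{l,b}$ be independent standard circular complex Gaussians. Expand $\chi_\alpha(x)=\sum_{l=1}^{k-1}\hat\chi_\alpha(l)e^{2\pi ilx/k}$. For $h\in\mathbb Z_m$, define
$$Z_l^h=\sum_b\sqrt{w_{l,b}}\ \zeta^{hb}\,\Gamma_{l,b},\qquad g^h_\alpha=\sqrt2\operatorname{Re}\sum_{l=1}^{k-1}\hat\chi_\alpha(l)Z^h_l.$$
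Each $g^h$ is a standard Gaussian vector. For every $h\in\mathbb Z_m$, including $h=m-1$,
$$\mathbb E\,g^h_\alpha g^{h+1}_{\alpha'}=\operatorname{Re}\sum_l\overline{\hat\chi_\alpha(l)}\,\hat\chi_{\alpha'}(l)\lambda_l=\mathbb E_\mu\,\chi_\alpha(x)\chi_{\alpha'}(y).\tag{10}$$
This cross-covariance has operator norm at most $\rho$. From now on, $g^h$ denotes $R$ independent copies of the construction.

Let $F':\mathbb R^{(k-1)R}\to\Sigma_q$ be measurable with $\mathbb EF'_i\le3/q$. Given the Gaussians, draw a label from each distribution $F'(g^h)$ independently. By (9), all $m$ labels coincide with probability at most
$$\sum_i\mathbb E\,F'_i(g^0)F'_i(g^1)\le\sum_i(\mathbb EF'_i)^{2/(1+\rho)}\le\frac1{10}.$$
Otherwise the label strictly decreases somewhere on the cycle. All consecutive pairs have the same law, so
$$\sum_{i>j}\mathbb E\,F'_i(g^0)F'_j(g^1)\ge\frac{0.9}{m}.\tag{11}$$

**Transfer to $\mathbb Z_k^R$.** Let $\kappa>0$. Choose $\vartheta\in(0,1)$ so that $\rho^d(1-\vartheta^{2d})\le\kappa$ for all $d$. Then choose $D$ with $\rho^D,\vartheta^D\le\kappa$, and take $\eta$ from the invariance principle. Put
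$$Q=\sum_{d\le D}\vartheta^dF^{=d}.$$
The bilinear form $\mathbb Ef(x)f'(y)$ does not couple different degrees, and its norm in degree $d$ is at most $\rho^d$. Together with multilinearity and (10), this gives
$$|\mathbb EF_i(x)F_j(y)-\mathbb EQ_i(x)Q_j(y)|\le\kappa,\qquad \mathbb EQ_i(x)Q_j(y)=\mathbb EQ_i(g^0)Q_j(g^1).\tag{12}$$

The untruncated sum $\sum_d\vartheta^dF^{=d}$ is the average of $F$ when each coordinate is resampled with probability $1-\vartheta$. It thus takes values in $\Sigma_q$, and $\mathbb E\operatorname{dist}(Q(x),\Sigma_q)\le\vartheta^D\le\kappa$. By invariance, $\mathbb E\operatorname{dist}(Q(g),\Sigma_q)\le2\kappa$.

Let $F'(g)$ be the point of $\Sigma_q$ nearest to $Q(g)$. In Gaussian space,
$$\|F'_i-Q_i\|_1\le2\kappa,\qquad\|F'_i-Q_i\|_2\le2.$$
Since $1+\rho<2$, Hölder's inequality shows that $\|F'_i-Q_i\|_{1+\rho}\to0$ as $\kappa\to0$, uniformly in $R$ and $F$. By (9), the same holds for
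$$\mathbb EF'_i(g^0)F'_j(g^1)-\mathbb EQ_i(g^0)Q_j(g^1).$$
Also $\mathbb EF'_i\le2/q+2\kappa\le3/q$ for small $\kappa$. So (11) applies, and (12) gives the lemma once $\kappa$ is small enough in terms of $q,m,\rho$. ∎

#### D.3 The reduction

The nodes of $G$ are the pairs $(b,x)\in\mathcal B\times\mathbb Z_k^R$. Choose $a\in\mathcal A$ uniformly, two independent uniform edges $ab,ab'$ at $a$, and $(x,y)\sim\mu^{\otimes R}$. Produce the directed edge
$$(b,\ x\circ\pi_{ab})\longrightarrow(b',\ y\circ\pi_{ab'}),\qquad\text{where }(x\circ\pi)_p=x_{\pi(p)}.$$
The weight of an edge is its probability. The estimates below leave room to approximate these weights by rationals.

**Completeness.** Suppose $L$ satisfies a fraction at least $1-\gamma$ of the game. Put $\tau(b,x)=1+x_{L(b)}$. If $ab$ and $ab'$ are both satisfied, the edge goes from block $1+x_{L(a)}$ to block $1+y_{L(a)}$. By Theorem 3, $\operatorname{err}(\tau)\le\varepsilon/4+2\gamma$, which is at most $\varepsilon/2$ for small $\gamma$.

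**Soundness.** Suppose the value is at most $\gamma$. A random labelling satisfies a fraction $1/R$ on average, so $R\ge1/\gamma$. For small $\gamma$ we thus have $k^{-R}\le1/q$.

Let $\tau$ be any real function on the nodes. Breaking ties does not increase the error, so assume that $\tau$ is injective.

Fix $a$. For a random edge $ab$ and uniform $x$, the variable $\tau(b,x\circ\pi_{ab})$ has atoms of mass at most $1/q$. Hence $\mathbb R$ splits into consecutive intervals $I_1,\dots,I_q$, possibly empty, each of probability at most $2/q$. Define
$$F^a_i(x)=\Pr_b[\tau(b,x\circ\pi_{ab})\in I_i].$$
Given $a$, the random edge of $G$ points downwards with probability at least $\sum_{i>j}\mathbb EF^a_i(x)F^a_j(y)$.

Call $a$ *influential* if $\operatorname{Inf}_p^{\le D}F^a_i>\eta$ for some $i$ and some $p=p(a)$. We claim that at most a tenth of $\mathcal A$ is influential. Given the claim, the lemma yields
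$$\operatorname{err}(\tau)\ge0.9\cdot\frac{0.8}{m}\ge\frac{0.72}{7}\,\delta>\frac\delta{10}.$$

To prove the claim, define for $b\in\mathcal B$ the list
$$\mathcal L_b=\big\{p:\ \operatorname{Inf}_p^{\le D}\mathbf 1[\tau(b,\cdot)\in I]\ge\eta/2\text{ for some interval }I\big\}.$$
We first bound its size. The sets $\{x:\tau(b,x)\le t\}$ are nested. So there are at most $\lceil32/\eta\rceil$ representatives among them such that every indicator in the family is within $L^2$ distance $\sqrt{\eta/32}$ of a representative.

The indicator of an interval is a difference of two indicators in this family. If $p\in\mathcal L_b$, one of the two has influence at least $\eta/8$ at $p$. Its representative then has influence at least $\eta/32$ at $p$. Therefore
$$|\mathcal L_b|\le M:=\lceil32/\eta\rceil\cdot32D/\eta.$$

If $a$ is influential, convexity of influences shows that $\pi_{ab}^{-1}(p(a))\in\mathcal L_b$ for at least a fraction $\eta/2$ of the edges $ab$. Label each influential $a$ by $p(a)$, and each $b$ by a uniform element of $\mathcal L_b$ when this list is nonempty. If more than a tenth of $\mathcal A$ were influential, this would satisfy an expected fraction at least $\eta/(20M)$ of the game. Since $\eta$ and $M$ do not depend on $R$, choosing $\gamma<\eta/(20M)$ gives a contradiction. ∎
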